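\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\partial}
\newcommand{\Om}{\Omega}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\mc}{\mathcal}
\newcommand{\ov}{\overline}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\lout}{\operatorname{out}}
\newcommand{\lin}{\operatorname{in}}
\newcommand{\mlp}{K^{\rightarrow}_{n_1,\ldots,n_L}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A sharp threshold at two thirds for the path homology of pruned feedforward networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduced path homology of a fully connected feedforward network lies in a single degree, and its rank has a closed form. We determine how much pruning per neuron these facts withstand. If every neuron keeps more than two thirds of its connections to each adjacent layer, then at any depth the homology stays in the top degree, and its rank is given by a formula that can be evaluated in polynomial time. We construct networks showing that these conclusions fail at exactly two thirds. There, homology can appear in any intermediate positive degree, every finitely generated abelian group occurs, and at a fixed width the torsion can be doubly exponential in the depth. At the same width, and over any fixed field, it is PSPACE-complete to decide whether the homology one degree below the top vanishes, and also to decide whether the rank formula holds.
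\end{abstract}

\section{Introduction}

Many of the weights of a trained neural network can be deleted at little cost in accuracy \cite{han,frankle}. What remains is a directed graph, and one may try to describe it by comparing its invariants with those of the architecture from which it was cut. Path homology \cite{glmy} is a natural invariant for this purpose, because it is built from directed paths.

Chowdhury, Gebhart, Huntsman and Yutin \cite{cghy} supplied the baseline for such a comparison. Let $\mlp$ be the digraph of a multilayer perceptron (MLP), with layers $K_1,\ldots,K_L$ of sizes $n_1,\ldots,n_L$ and all edges from each layer to the next. They proved that its reduced path homology over a field vanishes outside degree $L-1$, where it has rank $\prod_i(n_i-1)$. They also deleted the weights of a small trained network in order of magnitude, and saw homology emerge in lower degrees.

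This raises the question of how far their theorem extends to pruned networks. A bound on the total number of deleted edges would allow a neuron to be isolated, so we bound the loss at each neuron and otherwise allow any pattern of deletions. One might expect the tolerable loss to shrink with the depth, and the homology to grow more complicated by stages. In fact there is a single threshold, independent of the depth, and the computation is as hard at the threshold as it is for unrestricted pruning.

\subsection{Contributions and statement of results}

A \emph{pruned MLP} is a digraph $G$ obtained from $\mlp$, $L\geq 2$, by deleting edges. It has \emph{width} $n$ if all $n_i$ equal $n$. Its \emph{retention} $\rho(G)$ is the largest $\rho$ such that every vertex is joined to at least a fraction $\rho$ of each adjacent layer. We write $H_p(G)$ for reduced path homology with coefficients in $R$, where $R$ is $\Z$ or a field. Put
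\begin{equation}\label{eq:mu}
\mu(G)=\sum_{S}(-1)^{|S|}\prod_{i\,:\,K_i\cap V(S)=\emptyset}(n_i-1).
\end{equation}
Here $S$ runs over the sets of deleted edges whose set of endpoints $V(S)$ has at most one vertex in each layer. The term $S=\emptyset$ is the rank found in \cite{cghy}.

\begin{theorem}\label{thm:above}
If $\rho(G)>2/3$, then $H_p(G)=0$ for $p\neq L-1$, and $H_{L-1}(G)$ is free of rank $\mu(G)$. The integer $\mu(G)$ is computable in polynomial time for every pruned MLP.
\end{theorem}

The constant cannot be improved in any intermediate degree, however wide the layers are.

\begin{theorem}\label{thm:degree}
For all $L\geq3$, $1\leq p\leq L-2$ and $k\geq1$, there is a pruned MLP with $L$ layers, width $3k$ and retention $2/3$ such that $H_p\neq0$ for every $R$.
\end{theorem}

Our main result shows how much can happen at the threshold. A \emph{layered automaton} of length $m\geq 1$ and size $q$ has $m+1$ levels of at most $q$ states each, and transitions from each level to the next, each carrying a letter. It accepts the words that can be read along a chain of transitions from the first level to the last. If the alphabet is $A^3$ for a finite set $A$, then a word is a triple $(x,y,z)$ of elements of $A^m$. Such an automaton $\mc M$ presents the abelian group
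\[
\Gamma(\mc M)=\big\langle e_x\ (x\in A^m)\ \big|\ e_x+e_y=e_z\big\rangle,
\]
with one relation for each accepted triple. The number of generators is exponential in $m$.

\begin{theorem}\label{thm:main}
There is a polynomial $\kappa$ with the following property. Let $\mc M$ be a layered automaton of length $m$ and size $q$ over $A^3$, let $\Gamma=\Gamma(\mc M)$, and let $k\geq\kappa(q,|A|)$. In time polynomial in $m$ and $k$ one can construct pruned MLPs $G$ and $G'$, of width $3k$ and retention $2/3$, such that for every $R$:
\begin{enumerate}
\item[(a)] $G$ has $L=2m+9$ layers, $H_p(G)=0$ for $p<L-2$, and
\[H_{L-2}(G)\cong\Gamma\otimes R;\]
\item[(b)] $G'$ has $L'=2m+8$ layers, $H_p(G')=0$ for $p\neq L'-1$, and
\[\rank H_{L'-1}(G')=\mu(G')+\rank(\Gamma\otimes R).\]
\end{enumerate}
\end{theorem}

By (b), the rank can differ from $\mu$, and can depend on the field, even when the homology remains in the top degree.

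\begin{corollary}\label{cor:hard}
There is a constant $w$ such that the following hold for pruned MLPs of retention $2/3$.
\begin{enumerate}
\item[(a)] Over $\Z$, every finitely generated abelian group is $H_9$ of such a network with $11$ layers.
\item[(b)] Over $\Z$, for every $m\geq1$, the cyclic group of order $2^{2^m}-1$ is $H_{2m+7}$ of such a network with width $w$ and $2m+9$ layers.
\item[(c)] Fix a field. For such networks of width $w$, with the depth $L$ part of the input, it is PSPACE-complete to decide whether $H_{L-2}(G)=0$. It is also PSPACE-complete to decide whether $\rank H_{L-1}(G)=\mu(G)$.
\end{enumerate}
\end{corollary}

Thus, at width $w=3k$, all Betti numbers are computable in polynomial time if each neuron loses at most $k-1$ inputs and $k-1$ outputs. Computing them is PSPACE-hard if it may lose $k$.

\section{Related Work}

Zhu and Chi \cite{zc} extended the decomposition of cycles in \cite{cghy} to all pruned MLPs, and derived a layer-by-layer algorithm for the top homology. Equations \eqref{eq:rec} and \eqref{eq:omega} below are forms of their Propositions 3.4 and 3.9. Huntsman \cite{huntsman} computes the Euler characteristic of the magnitude homology of layered networks and identifies it with a M\"obius function.

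Torsion in path homology is well known. The Hasse diagram of a simplicial complex is a pruned MLP with the homology of the complex \cite{gmy}, but it is in general very sparse. Small digraphs with torsion appear in \cite{chy}, and Fu and Ivanov \cite{fi} showed that even the path Euler characteristic can depend on the field.

The closest hardness result is due to Russold \cite{russold}. He proved that nonvanishing of path homology is NP-hard, and that its rank is \#P-hard, using transitive digraphs. His construction indexes product cycles in a stack of antichains by truth assignments, and kills some of them with mapping cones. We also realize a quotient of a tensor product by product vectors, but we must do so with edges between consecutive layers only, at fixed width, and at retention $2/3$. For clique complexes of general graphs, Rudolph \cite{rudolph} proved that nonvanishing of homology is PSPACE-complete.

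Two of our ingredients are classical. When $\rho(G)>2/3$, the reachability order of $G$ with a top and a bottom adjoined is locally semimodular, so it is shellable by a theorem of Bj\"orner \cite{bjorner}. Lemma \ref{lem:third} is a linear-algebraic counterpart of that fact, from which the top rank in Theorem \ref{thm:above} could also be deduced. The cocycle in Theorem \ref{thm:degree} is the winding number of a $3$-coloring, familiar from recoloring problems \cite{chj}. To our knowledge, the threshold for path homology and the constructions of Theorem \ref{thm:main} are new.

\section{Preliminaries}

\subsection{Path homology}

A sequence $v_0\cdots v_p$ of vertices is an \emph{allowed $p$-path} if every $v_r\to v_{r+1}$ is an edge. Let $\mc A_p$ be the free $R$-module on these paths, with $\mc A_{-1}=R$. On arbitrary sequences put
\[\p(v_0\cdots v_p)=\sum_{r=0}^p(-1)^r v_0\cdots\widehat{v_r}\cdots v_p.\]
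The modules $\Om_p=\{\omega\in\mc A_p:\p\omega\in\mc A_{p-1}\}$ form a chain complex with homology $H_p(G)$. Juxtaposition denotes concatenation, extended bilinearly. A pruned MLP has $\Om_p=0$ for $p\geq L$.

\subsection{Rooted cycles and spanning sets}

Let $G$ be a pruned MLP. For bookkeeping, add a layer $K_0=\{o\}$ with an edge from $o$ to each vertex of $K_1$. The vertex $o$ is not part of $G$. Write $N(v)$ for the set of in-neighbors of $v$.

Fix a \emph{root} $a\in K_i$, where $0\leq i\leq L$. For $j\geq i$, let $Z^a_j$ consist of the combinations of allowed paths $av_{i+1}\cdots v_j$ that are sent to zero by deletion of $v_r$, for each $i<r\leq j$ separately. In particular $Z^a_i=Ra$. For $T\subseteq K_j$, let $Z_j^a(T)$ consist of the elements of $Z^a_j$ whose paths all end in $T$. For $j>i$, $v\in K_j$ and $T\subseteq K_j$, define
\begin{gather*}
W^a_v=Z^a_{j-1}(N(v)),\qquad W^a(T)=\sum_{v\in T}W_v^a,\\
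Q^a(T)=Z^a_{j-1}/W^a(T).
\end{gather*}
We say that $T$ \emph{spans for $a$} if $Q^a(T)=0$. If $v$ receives every edge from $K_{j-1}$, then $W^a_v=Z^a_{j-1}$, so any set containing $v$ spans.

Sorting paths by their last vertex gives, for $j>i$,
\begin{equation}\label{eq:rec}
Z^a_j(T)=\Big\{\sum_{v\in T}z_vv:\ z_v\in W^a_v,\ \sum_{v\in T} z_v=0\Big\}.
\end{equation}
We call $z_v$ the \emph{component} at $v$. It follows that
\begin{multline}\label{eq:rank}
\rank Z^a_j(T)=\sum_{v\in T}\rank W^a_v\\-\rank Z^a_{j-1}+\rank Q^a(T).
\end{multline}

Deleting an end vertex of an allowed path leaves an allowed path. Deleting an interior vertex never does, and the layers met by the result determine which position was deleted. So an allowed chain lies in $\Om_p$ exactly when each interior deletion sends it to zero. For $p\geq1$ this says
\begin{equation}\label{eq:omega}
\Om_p=\bigoplus_{i=1}^{L-p}\ \bigoplus_{a\in K_i,\ v\in K_{i+p}}W^a_v\,v.
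\end{equation}
In the same way, $H_{L-1}(G)\cong Z^o_L$.

\subsection{Homology below the top degree}

Let $C_j$ be the module of allowed cycles whose paths run from $K_j$ to $K_L$. For $a\in K_{j-1}$, let $C_j(a)$ consist of those whose paths all begin at out-neighbors of $a$.

\begin{proposition}\label{prop:lower}
Suppose that
\begin{enumerate}
\item[(i)] $K_j$ spans for every $a\in K_i$, whenever $1\leq i<j\leq L$ and $(i,j)\neq(1,L)$;
\item[(ii)] $C_j=\sum_{a\in K_{j-1}}C_j(a)$ for $2\leq j\leq L$.
\end{enumerate}
Then $H_p(G)=0$ for $p<L-2$, and
\[H_{L-2}(G)\cong\bigoplus_{a\in K_1}Q^a(K_L).\]
\end{proposition}

\begin{proof}
Put $\mc S_p=\bigoplus_{a\in K_{L-p}}Z^a_L\subseteq\Om_p$ for $0\leq p\leq L-1$, and $\mc S_{-1}=R$. For $a\in K_i$ with $i<L$ we have $Z^a_L=a\,C_{i+1}(a)$, and $\p(ac)=c$ for a cycle $c$. Hence $\mc S$ is a subcomplex. For $0\leq p\leq L-2$, its $p$-cycles are $C_{L-p}$ and its $p$-boundaries are $\sum_aC_{L-p}(a)$. By (ii), $\mc S$ is exact in these degrees, and it is also exact in degree $-1$. The long exact sequence gives $H_p(G)\cong H_p(\Om/\mc S)$ for $p\leq L-2$.

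Filter $\Om/\mc S$ by the layer in which paths begin. By \eqref{eq:omega}, the associated graded complex is the direct sum, over $a\in K_i$ with $1\leq i<L$, of the complexes
\[
Ra\leftarrow\bigoplus_{v\in K_{i+1}}W_v^av\leftarrow\cdots\leftarrow\Big(\bigoplus_{v\in K_L}W^a_vv\Big)\Big/Z^a_L .
\]
Up to sign, the maps delete the last vertex. By \eqref{eq:rec}, the homology is zero at the last term, and is $Q^a(K_j)$ in degree $j-i-1$ for $i<j\leq L$. By (i), the subcomplex of paths beginning after $K_1$ is therefore acyclic. The quotient by it has only the homology $\bigoplus_{a\in K_1}Q^a(K_L)$, in degree $L-2$.
\end{proof}

Condition (ii) holds for a given $j$ if some vertex of $K_{j-1}$ sends every edge to $K_j$. In general, (ii) says that each layer of the reversed network spans for the added root of that network.

\section{Path homology above two thirds}

\begin{lemma}\label{lem:mu}
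For any pruned MLP, put $\mu_0=1$ and $\nu_v=1$ for $v\in K_1$. For $j\geq1$ and $v\in K_{j+1}$ put
\[
\mu_j=\sum_{u\in K_j}\nu_u-\mu_{j-1},\qquad
\nu_v=\sum_{u\in N(v)}\nu_u-\mu_{j-1}.
\]
Then $\mu_L=\mu(G)$.
\end{lemma}

\begin{proof}
Call a set $\sigma$ of vertices admissible if it has at most one vertex in each layer and does not contain both ends of a deleted edge. Consider the sum of $(-1)^{j-|\sigma|}$ over admissible $\sigma\subseteq K_1\cup\cdots\cup K_j$, and, for $v\in K_j$, the part of this sum with $v\in\sigma$. Sorting the sets by their vertex in $K_j$, if any, shows that these sums satisfy the stated recursions. So $\mu_L=\sum_\sigma(-1)^{L-|\sigma|}$. Now apply inclusion--exclusion over the sets $S$ of deleted edges contained in $\sigma$. A layer met by $V(S)$ contributes a factor $1$, and any other layer $K_i$ contributes $n_i-1$. This gives \eqref{eq:mu}.
\end{proof}

\begin{lemma}\label{lem:third}
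Let $\rho(G)>2/3$, $a\in K_i$ and $0\leq i<j\leq L$. Then every $T\subseteq K_j$ with $|T|>n_j/3$ spans for $a$.
\end{lemma}

\begin{proof}
Every vertex of $K_{j-1}$ has an out-neighbor in $T$. This settles the case $j=i+1$. Let $j>i+1$ and argue by induction. Fix $v_0\in T$, and let $z=\sum_uz_uu\in Z^a_{j-1}$.

For each $u\in K_{j-1}$ choose $v\in T$ with $u\to v$. The set $J=N(v)\cap N(v_0)$ has more than $n_{j-1}/3$ elements, so it spans. Write $z_u=\sum_{u'\in J}y_{u'}$ with $y_{u'}\in W^a_{u'}$. By \eqref{eq:rec},
\[z_uu-\sum_{u'\in J}y_{u'}u'\in W^a_v.\]
Subtracting these elements from $z$, one for each $u$, leaves an element of $Z^a_{j-1}(N(v_0))=W^a_{v_0}$. Hence $z\in W^a(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:above}]
Apply Lemma \ref{lem:third} to $G$ and to its reverse. This gives both hypotheses of Proposition \ref{prop:lower}, and also $Q^a(K_L)=0$ for $a\in K_1$. So $H_p(G)=0$ for $p\leq L-2$.

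All the sets $K_j$ with $j\geq1$, and $N(v)$ with $v\in K_2\cup\cdots\cup K_L$, span for $o$. By \eqref{eq:rank} and induction, $\rank Z^o_j=\mu_j$ and $\rank W^o_v=\nu_v$. Thus $H_{L-1}(G)$ has rank $\mu(G)$, and it is free because it is a submodule of $\mc A_{L-1}$. The recursion of Lemma \ref{lem:mu} takes polynomial time, since its terms have absolute value at most $\prod_i(n_i+1)$.
\end{proof}

\section{Path homology at two thirds}

\subsection{A class in each intermediate degree}

\begin{proof}[Proof of Theorem \ref{thm:degree}]
Color the vertices of $K_p,\ldots,K_L$ by $c(v)\in\{0,1,2\}$, using each color $k$ times per layer. Delete the edges whose ends have the same color. The retention is $2/3$.

For a remaining edge $u\to v$ between colored vertices, let $\varepsilon(u,v)=\pm1$ be congruent to $c(v)-c(u)$ modulo $3$. Put $\phi(v)=4c(v)+3j$ for $v\in K_j$. Then
\[\eta(u,v)=\tfrac16\big(\varepsilon(u,v)+\phi(u)-\phi(v)\big)\]
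is an integer. On a colored path $u\to v\to x$, the sum $\varepsilon(u,v)+\varepsilon(v,x)\in\{-2,0,2\}$ is determined by its residue modulo $3$. So $\eta(u,v)+\eta(v,x)$ depends only on $u$ and $x$. Consequently
\begin{equation}\label{eq:cocycle}
\sum_{u\to v\to x}\omega(u,v,x)\big(\eta(u,v)+\eta(v,x)\big)=0
\end{equation}
whenever $\sum_v\omega(u,v,x)=0$ for all $u,x$. Choose $u_c\in K_p$ and $v_c\in K_{p+1}$ of color $c$. The hexagon $h=\sum_{c\in\Z/3}u_c(v_{c+1}-v_{c-1})$ is an allowed cycle with $\eta(h)=1$.

If $p=1$, then \eqref{eq:cocycle} says that $\eta$ vanishes on $\p\Om_2$, so $h$ is not a boundary.

If $p\geq2$, choose distinct $s_i,s_i'\in K_i$ for $i<p$. Define a functional $f$ by $f(s_1\cdots s_{p-1}uv)=\eta(u,v)$, and by zero on all other allowed $p$-paths. For $\omega\in\Om_{p+1}$, let $\omega(u,v,x)$ be the coefficient of $s_1\cdots s_{p-1}uvx$. Both $u$ and $v$ are interior, so the sums of $\omega(u,v,x)$ over $u$ and over $v$ vanish. Hence \eqref{eq:cocycle} holds, and its terms $\eta(v,x)$ contribute zero. What remains is $\pm f(\p\omega)$, so $f$ vanishes on boundaries. It takes the value $1$ on the cycle $(s_1-s_1')\cdots(s_{p-1}-s_{p-1}')h$.
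\end{proof}

\subsection{Product presentations}

The proof of Theorem \ref{thm:main} has three steps. We rewrite $\Gamma$ as a tensor product modulo product vectors. We then build a network in which this group is a quotient $Q^a(D)$. Finally we add one or two layers that turn the quotient into homology.

For a finite set $\La$, let $V(\La)$ be the subgroup of the free abelian group $\Z^\La$ on which the coefficients sum to zero. A \emph{product presentation} of length $\ell$ consists of finite sets $\La_1,\ldots,\La_\ell$, each of size at least $2$, and a layered automaton whose transitions at step $i$ carry letters $(\alpha_i,\beta_i)\in\La_i^2$. It presents the quotient of $V(\La_1)\otimes\cdots\otimes V(\La_\ell)$ by the vectors
\[(\alpha_1-\beta_1)\otimes\cdots\otimes(\alpha_\ell-\beta_\ell)\]
given by the accepted words. Let $E_i$ be the set of transitions at step $i$.

\begin{lemma}\label{lem:product}
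From $\mc M$ one can construct in polynomial time a product presentation of $\Gamma(\mc M)$ of length $m+2$. Its sets $E_i$ are nonempty, and $|\La_i|$ and $|E_i|$ are bounded by a polynomial in $q$ and $|A|$.
\end{lemma}

\begin{proof}
Let $\Sigma_1=\Sigma_2=\{0,1\}$, let $\Sigma_i=A^3$ for $3\leq i\leq m+2$, and put $\La_i=\Sigma_i\sqcup\{*\}$. Identify $\alpha\in\Sigma_i$ with the basis vector $\alpha-*$ of $V(\La_i)$. The tensor product then has a basis of symbols $[bb';x,y,z]$, with $b,b'\in\{0,1\}$ and $x,y,z\in A^m$. Each factor of a relation may be a basis vector or a difference of two. Impose the following relations.
\begin{enumerate}
\item $[11;x,y,z]=0$.
\item $[00;x,y,z]$ is unchanged when one letter of $x$ or $y$ is changed. The same holds for $[01;x,y,z]$ and a letter of $y$ or $z$, and for $[10;x,y,z]$ and a letter of $x$ or $z$.
\item $[00;x,x,x]$ equals both $[01;x,x,x]$ and $[10;x,x,x]$.
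\item For each triple $\tau=(x,y,z)$ accepted by $\mc M$,
\[[00;\tau]-[01;\tau]-[10;\tau]+[11;\tau]=0.\]
\end{enumerate}
These are product vectors, with respectively zero, one, one and two factors that are differences. The first three families are generated by automata of bounded size, and the fourth by $\mc M$ preceded by two steps. Take the disjoint union of these automata.

By the first three families, the quotient is free on elements $e_x$, where $[00;x,y,z]=e_z$, $[01;x,y,z]=e_x$ and $[10;x,y,z]=e_y$. The fourth family then reads $e_z=e_x+e_y$.
\end{proof}

\subsection{The core network}\label{sec:core}

Fix the presentation of Lemma \ref{lem:product}, with $\ell=m+2$. Let $k\geq3$ satisfy $k\geq|\La_i||E_i|$ for all $i$. This is the only requirement on $\kappa$. Put $t=2\ell+3=2m+7$.

We first copy the automaton into a digraph $P$ with layers $P_2,\ldots,P_t$. The layers $P_2$ and $P_t$ are single vertices. For $1\leq i\leq\ell$ put
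\[P_{2i+1}=\{e':e\in E_i\},\qquad P_{2i+2}=\{e'':e\in E_i\}.\]
The arcs of $P$ are all $e'\to e''$, all $e''\to f'$ such that the transition $f$ begins where $e$ ends, all arcs from $P_2$ to $P_3$, and all arcs from $P_{t-1}$ to $P_t$.

For $2\leq j<t$, each $u\in P_j$ has a label $\lout(u)$ and each $v\in P_{j+1}$ has a label $\lin(v)$, taken from a set $\La^{(j)}$.
\begin{itemize}
\item If $j$ is even, then $\La^{(j)}=\{\la_1,\la_2\}$, $\lout(u)=\la_1$ and $\lin(v)=\la_2$.
\item If $j=2i+1$, then $\La^{(j)}=\La_i$. A transition $e$ with letter $(\alpha,\beta)$ has $\lout(e')=\alpha$ and $\lin(e'')=\beta$.
\end{itemize}

Next, for $2\leq j\leq t$, enlarge $P_j$ to a layer
\[K_j=B_j\sqcup P_j\sqcup U_j\]
of size $3k$, with $|B_j|=k$ for even $j$ and $|U_j|=k$ for odd $j$. Note that $|P_j|<k$. For $2\leq j<t$, extend $\lout$ to $U_j$ and $\lin$ to $B_{j+1}$ as follows.
\begin{itemize}
\item If $j$ is even, use each of the two labels exactly $k$ times on $P_j\cup U_j$, and exactly $k$ times on $B_{j+1}\cup P_{j+1}$.
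\item If $j=2i+1$, use each label at least $|E_i|$ times on $U_j$, and at least $|E_i|$ times on $B_{j+1}$.
\end{itemize}
In both cases every label occurs on $U_j$ and on $B_{j+1}$. Finally, let $K_1$ have $3k$ vertices, one of which is called $a_0$.

The \emph{core network} is obtained from the MLP on $K_1,\ldots,K_t$ by deleting
\begin{itemize}
\item the edges from $a_0$ to $B_2$;
\item for $2\leq j<t$, each edge $u\to v$ with $u\in P_j\cup U_j$, $v\in B_{j+1}\cup P_{j+1}$ and $\lout(u)\neq\lin(v)$, unless it is an arc of $P$.
\end{itemize}

The retention is $2/3$. Indeed, $a_0$ loses exactly $k$ edges, and a vertex of $B_2$ loses one incoming edge. Between $K_j$ and $K_{j+1}$ with $j$ even, a vertex can lose only its edges to the $k$ vertices with the other label. For $j=2i+1$, there are $k+|E_i|$ labeled vertices on each side, and each keeps its edges to at least $|E_i|$ of those on the other side.

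We will use three further properties, all immediate from the definition.
\begin{enumerate}
\item[(C1)] A vertex of $U_j$ receives every edge from $K_{j-1}$. For $2\leq j<t$, each vertex of $K_{j+1}$ has an in-neighbor in $U_j$.
\item[(C2)] A vertex of $B_j$ with $j<t$, or of $K_1\setminus\{a_0\}$, sends every edge to the next layer.
\item[(C3)] For $1\leq j<t$, each vertex of $K_j$ other than $a_0$ has an out-neighbor in $B_{j+1}$.
\end{enumerate}

The next lemma is the key step. It shows that a failure of $B_j$ to span is passed on to $B_{j+1}$ with one more tensor factor, while the vertices of $P$ record the relations. For $u\in K_j$, let $\ov W_u$ be the image of $W^a_u$ in $Q^a(B_j)$.

\begin{lemma}\label{lem:transfer}
Let $2\leq j<t$, and let $a\in K_i$ with $0\leq i<j$. There is an isomorphism
\[Q^a(B_{j+1})\cong Q^a(B_j)\otimes V(\La^{(j)})\]
under which, for every $v\in P_{j+1}$,
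\[\ov W_v=\sum_{u\to v\text{ in }P}\ov W_u\otimes\big(\lout(u)-\lin(v)\big).\]
\end{lemma}

\begin{proof}
Write $\La=\La^{(j)}$ and $Q=Q^a(B_j)$, and let brackets denote classes in $Q$. Let $T_\la\subseteq P_j\cup U_j$ be the set of vertices $u$ with $\lout(u)=\la$. Choose $u_\la\in T_\la\cap U_j$, so that $W^a_{u_\la}=Z^a_{j-1}$. Define $\Theta:Z^a_j\to Q\otimes\Z^\La$ by
\[\Theta\Big(\sum_u z_uu\Big)=\sum_{u\notin B_j}[z_u]\otimes\lout(u).\]
By \eqref{eq:rec} we have $\sum_{u\notin B_j}[z_u]=0$. So for every $\la\in\La$,
\begin{equation}\label{eq:theta}
\Theta(z)=\sum_{u\notin B_j}[z_u]\otimes(\lout(u)-\la).
\end{equation}
Thus $\Theta$ takes values in the direct summand $Q\otimes V(\La)$. For $u\notin B_j$ and $x\in W^a_u$, the chain $x(u-u_\la)$ lies in $Z^a_j$, and
\begin{equation}\label{eq:gen}
\Theta\big(x(u-u_\la)\big)=[x]\otimes(\lout(u)-\la).
\end{equation}
Letting $u$ run over $U_j$ shows that the image is all of $Q\otimes V(\La)$.

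We claim that $\ker\Theta=\sum_\la Z^a_j(B_j\cup T_\la)$. Each summand lies in the kernel by \eqref{eq:theta}. Conversely, let $\Theta(z)=0$. For each $\la$ we have $\sum_{u\in T_\la}z_u\in W^a(B_j)$. So $\sum_{u\in T_\la}z_uu$ can be completed, by terms ending in $B_j$, to an element of $Z^a_j(B_j\cup T_\la)$. Subtracting these elements from $z$ leaves an element of $Z^a_j(B_j)$, and the claim follows.

The sets $B_j\cup T_\la$ are exactly the in-neighborhoods of the vertices of $B_{j+1}$. Hence $\ker\Theta=W^a(B_{j+1})$, which gives the isomorphism. If $v\in P_{j+1}$ and $\lin(v)=\la$, then $N(v)$ consists of $B_j\cup T_\la$ and the predecessors of $v$ in $P$. The two inclusions in the formula for $\ov W_v$ follow from \eqref{eq:theta} and \eqref{eq:gen}.
\end{proof}

Put $D=B_t\cup P_t$. Since $t$ is odd, $|D|=2k$.

\begin{proposition}\label{prop:core}
We have $Q^a(D)\cong\Gamma\otimes R$ for $a\in\{o,a_0\}$. For every other $a\in K_1\cup\cdots\cup K_{t-1}$ we have $Q^a(D)=0$.
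\end{proposition}

\begin{proof}
If $a\in K_i$ is neither $o$ nor $a_0$, then $Q^a(B_{i+1})=0$ by (C3). Lemma \ref{lem:transfer} gives $Q^a(B_t)=0$, and so $Q^a(D)=0$.

For $a=a_0$ we have $Q^a(B_2)=Ra_0$. For $a=o$, the module $Z^o_1$ consists of the sum-zero combinations of the paths $ov$, and the coefficient of $oa_0$ gives $Q^o(B_2)\cong R$. In both cases the vertex $u$ of $P_2$ receives every edge, so $\ov W_u=Q^a(B_2)$.

Apply Lemma \ref{lem:transfer} for $j=2,\ldots,t-1$. For even $j$, identify $V(\La^{(j)})$ with $\Z$ by the generator $\la_1-\la_2$. We obtain
\[Q^a(B_t)\cong R\otimes V(\La_1)\otimes\cdots\otimes V(\La_\ell).\]
For the vertex $v$ of $P_t$, the submodule $\ov W_v$ has one generator for each path in $P$ from $P_2$ to $v$. These paths correspond to the chains of transitions of the automaton, and the generators are the relations $\bigotimes_i(\alpha_i-\beta_i)$. Therefore $Q^a(D)=Q^a(B_t)/\ov W_v\cong\Gamma\otimes R$.
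\end{proof}

\subsection{The last layers}

Define $G'$ by adding to the core network one layer of size $3k$ with a distinguished vertex $b$, and deleting only the edges from $U_t$ to $b$.

To define $G$, partition $U_t$ into nonempty sets $I_0,I_1,I_2$. Add to the core network two layers
\[K_{t+1}=X_0\sqcup X_1\sqcup X_2,\qquad K_{t+2}=Y_0\sqcup Y_1\sqcup Y_2,\]
with all six parts of size $k$. For each $c\in\Z/3$, delete the edges from $I_c$ to $X_c$ and from $X_c$ to $Y_c$.

Since $|U_t|=k$, both networks have retention $2/3$. In both, the vertices of $D$ send every edge to $K_{t+1}$.

\begin{lemma}\label{lem:hexagon}
In $G$, let $a\in K_i$ with $i<t$. Then $K_{t+1}$ spans for $a$, and $Q^a(K_{t+2})\cong Q^a(D)$.
\end{lemma}

\begin{proof}
Choose $u_c\in I_c$, so that $W^a_{u_c}=Z^a_{t-1}$. Put $M_c=Z^a_t(K_t\setminus I_c)$. This is $W^a_v$ for every $v\in X_c$. Any $z\in Z^a_t$ equals $\sum_uz_u(u-u_0)$. Each term lies in some $M_c$, because $\{u,u_0\}$ misses some $I_c$. So $K_{t+1}$ spans.

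Let $M$ be the module of triples $(y_0,y_1,y_2)$ with $y_c\in M_c$ and $y_0+y_1+y_2=0$. Let $M'$ be the submodule generated by the triples that have a zero entry. Summing components over each $X_c$ gives a surjection $Z^a_{t+1}\to M$. Its kernel is $\sum_cZ^a_{t+1}(X_c)$, which lies in $W^a(K_{t+2})$, and it maps $W^a(K_{t+2})$ onto $M'$. Hence $Q^a(K_{t+2})\cong M/M'$.

Given a triple in $M$, let $\sigma_{cd}\in Q^a(D)$ be the class of the sum of the components of $y_c$ at the vertices of $I_d$. The matrix $(\sigma_{cd})$ has zero diagonal, zero row sums and zero column sums. It therefore has the form
\[\begin{pmatrix}0&\theta&-\theta\\-\theta&0&\theta\\\theta&-\theta&0\end{pmatrix}.\]
This defines a linear map $\theta:M\to Q^a(D)$, which vanishes on $M'$. It is onto, since for $x\in Z^a_{t-1}$ the triple $y_c=x(u_{c+1}-u_{c+2})$ is sent to the class of $x$.

Suppose that a triple has $\theta=0$. The part of $y_0$ ending in $I_1$ can then be completed, by terms ending in $D$, to an element $y'\in Z^a_t(D\cup I_1)=M_0\cap M_2$. The difference $y''=y_0-y'$ lies in $Z^a_t(D\cup I_2)=M_0\cap M_1$. Subtracting $(y',0,-y')$ and $(y'',-y'',0)$ from the triple makes its first entry zero. So $\ker\theta=M'$.
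\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both networks are constructed in polynomial time. Their depths are $t+2=2m+9$ and $t+1=2m+8$.

(a) We check the hypotheses of Proposition \ref{prop:lower} for $G$. By (C1), the layers $K_2,\ldots,K_t$ span for all earlier roots. For roots in $K_1,\ldots,K_{t-1}$, Lemma \ref{lem:hexagon} and Proposition \ref{prop:core} show that $K_{t+1}$ and $K_{t+2}$ span, with the single exception
\[Q^{a_0}(K_{t+2})\cong\Gamma\otimes R.\]
A root in $K_t$ or $K_{t+1}$ has an out-neighbor, so the next layer spans for it. For $a\in K_t$, the module $Z^a_{t+1}$ is generated by chains $a(v-v')$. Any two vertices $v,v'\in K_{t+1}$ have a common out-neighbor, so $K_{t+2}$ spans for $a$. This proves (i).

Condition (ii) holds for $j\leq t+1$, because each of $K_1,\ldots,K_t$ has a vertex that sends every edge. It holds for $j=t+2$, because $C_{t+2}$ is generated by differences of two vertices, and any two vertices of $K_{t+2}$ have a common in-neighbor. Proposition \ref{prop:lower} now gives (a).

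(b) In $G'$, each layer after the first has a vertex that receives every edge, and each layer before the last has a vertex that sends every edge. By Proposition \ref{prop:lower}, the homology vanishes below the top degree.

Every layer spans for $o$. So does $N(v)$ for each $v\neq b$ outside $K_1$, since it contains a vertex of $K_1$ or of some $U_j$. By \eqref{eq:rank}, we get $\rank Z^o_j=\mu_j$ for $j\leq t$, and $\rank W^o_v=\nu_v$ for $v\neq b$. Since $N(b)=D$, Proposition \ref{prop:core} and \eqref{eq:rank} give
\[\rank W^o_b=\nu_b+\rank(\Gamma\otimes R).\]
Applying \eqref{eq:rank} to $K_{t+1}$ yields $\rank Z^o_{t+1}=\mu(G')+\rank(\Gamma\otimes R)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hard}]
(a) A finite abelian group is presented by its addition table, and free summands are obtained by adding generators that occur in no relation. So every finitely generated abelian group is $\Gamma(\mc M)$ for an automaton of length $1$.

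(b) Let $A=\{0,1\}$, and read words as residues modulo $2^m$. An automaton of size $2$, which remembers a carry, accepts the triples $(x,x,x+1)$. The relations $2e_x=e_{x+1}$ present $\Z/(2^{2^m}-1)$.

(c) We use the standard encoding of a deterministic Turing machine with a tape of length $m$, whose acceptance problem is PSPACE-complete \cite{gj}. It gives a fixed alphabet $\Delta$ and a map $\delta:\Delta^m\to\Delta^m$, in which each new letter is a fixed function of the old letter and its neighbors. Halting configurations are fixed by $\delta$. With $r=|\Delta|^m-1$, it is then PSPACE-hard to decide, given $c_0\in\Delta^m$, whether $\delta^r(c_0)$ contains an accepting letter.

Let $A=\Delta^2\sqcup\{\bot\}$. Read a word without $\bot$ as a pair $(c,s)$, where $c\in\Delta^m$ and $0\leq s\leq r$ is written in base $|\Delta|$. Define $g:A^m\to A^m$ as follows:
\begin{itemize}
\item $g(c,s)=(\delta(c),s+1)$ if $s<r$;
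\item $g(c,r)=(c_0,0)$ if $c$ contains an accepting letter;
\item $g(x)=\bot^m$ in all other cases.
\end{itemize}
The triples $(x,\bot^m,g(x))$ are the words accepted by a layered automaton of bounded size. It guesses the case, checks the local rule and the carries, and has $c_0$ written into its transitions. Its relations say that $e_{\bot^m}=0$ and $e_x=e_{g(x)}$. So $\Gamma$ is free on the periodic orbits of $g$ other than $\{\bot^m\}$. Every orbit reaches $\bot^m$ or $(c_0,0)$. Hence $\Gamma=\Z$ if the machine accepts, and $\Gamma=0$ otherwise. The two hardness claims follow from the two parts of Theorem \ref{thm:main}, since PSPACE is closed under complement. In (b) and (c), both $q$ and $|A|$ are bounded, so one width $w$ serves for both.

For membership in PSPACE we may pass to the prime field. For any pruned MLP, $\rank H_p$ equals
\[\dim\ker(\p|\mc A_p)+\dim\ker(\p|\mc A_{p+1})-\dim\Om_{p+1}.\]
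Each term is the nullity of a matrix of exponential size whose entries, $0$ or $\pm1$, are computable in polynomial time. Rank is computable by uniform circuits of polylogarithmic depth \cite{mulmuley}, hence in space polylogarithmic in the size of the matrix \cite{borodin}. This is polynomial in the size of the network.
\end{proof}

\subsection{Unequal budgets}

The same arguments locate the boundary for the rank formula when inputs and outputs are pruned at different rates. Say that a pruned MLP of width $n$ has \emph{budget} $(d,d')$ if each vertex loses at most $d$ outgoing and at most $d'$ incoming edges.

\begin{proposition}\label{prop:budget}
Put $n^*=d+d'+\min(d,d')$. If $n>n^*$, then $\rank H_{L-1}(G)=\mu(G)$ for every pruned MLP of width $n$ and budget $(d,d')$. If $n\leq n^*$ and $\min(d,d',n/3)\geq k$, with $\mc M$ and $k$ as in Theorem \ref{thm:main}, then some pruned MLP $G'$ of width $n$ and budget $(d,d')$ satisfies conclusion (b) of that theorem.
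\end{proposition}

\begin{proof}
Reversal preserves $\mu$ and the top homology, so for the first claim we may assume that $n>d+2d'$. Then any two in-neighborhoods in a layer of $G$ share more than $d$ vertices. The proof of Lemma \ref{lem:third} shows that every set of more than $d$ vertices in a layer spans, and the rank formula follows as before.

For the second claim, change the sizes in Section \ref{sec:core}. Divide each even layer into $B_j$, of size in $[k,d]$, and two classes for $\lout$, of sizes in $[k,d']$. Divide each odd layer $K_j$, $j\geq 3$, into $U_j$, of size in $[k,d']$, and two classes for $\lin$, of sizes in $[k,d]$. This is possible because $3k\leq n\leq\min(d+2d',2d+d')$. Give the first and last layers $n$ vertices. The earlier count of lost edges shows that the budget is respected. The computation of the homology is unchanged, since every label still occurs on $U_j$ and on $B_{j+1}$.
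\end{proof}

\section{Discussion}

Theorem \ref{thm:above} constrains the weight filtrations considered in \cite{cghy}. Whatever the weights, no homology appears below the top degree until some neuron has lost at least a third of its connections to an adjacent layer. Up to that point, the Betti curve can be computed from Lemma \ref{lem:mu} without forming a boundary matrix.

It is also proposed in \cite{cghy} to examine windows of consecutive layers. The network $G$ of Theorem \ref{thm:main} shows what such windows can miss. In its proof, the only failure of a layer to span involves both the first and the last layer, and the check of (ii) applies to any window. By Proposition \ref{prop:lower}, every proper window of at least two layers has free homology, lying in its own top degree. The whole network nevertheless has the prescribed group $\Gamma$ in degree $L-2$.

Our lower bounds concern worst-case pruning, and they make no prediction about the masks produced by training. We have not tried to minimize the width $w$, or the degree in which arbitrary torsion first occurs. For unequal budgets, Proposition \ref{prop:budget} treats only the rank formula. We leave open the exact boundary for the vanishing of the lower homology in that setting.

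\end{document}
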